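# A short proof of the *n*-step mingling inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Atamtürk and Kianfar (Math Program 132:79–98, 2012) showed that the *n*-step mingling inequalities are valid for the mixed-integer knapsack set with upper bounds and nonnegative right-hand side, provided that the parameters satisfy a chain of rounding conditions. Their proof is an induction on *n* that starts from the 2-step mingling inequality and applies mixed-integer rounding at each step. We give a direct proof under the same hypotheses. It has two ingredients: carrying digits, as in ordinary addition, and comparing initial segments of a sorted list. It uses no earlier valid inequality and no subadditivity. The same digits also give a short, complete proof that the inequalities define facets under the sufficient conditions of Atamtürk and Kianfar.

**Keywords** Mixed-integer knapsack set · Mingling · *n*-step mixed-integer rounding · Valid inequality · Facet

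**Mathematics Subject Classification** 90C11

## 1 Introduction

Mixed-integer rounding (MIR) [9] produces a cut from a single constraint by using the integrality and nonnegativity of the variables. Dash and Günlük [5] and Kianfar and Fathi [7] iterate it to obtain the 2-step and *n*-step MIR inequalities. Atamtürk and Günlük [2] strengthen it with the upper bounds of the variables. Their mingling and 2-step mingling inequalities include facets first found by superadditive lifting [1]. Atamtürk and Kianfar [3] combine the two constructions in the *n-step mingling inequalities*, prove their validity, and give sufficient conditions for them to define facets. Later work extends these ideas to several rows [4, 11], and extends the lifting approach to concave constraints [8].

The validity proof in [3] takes the 2-step mingling inequality and an auxiliary inequality from [2], and then maintains two inequalities through an induction on *n*. Each step relaxes one of them, forms a convex combination with the other, and applies MIR to the result.

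In this paper we prove the same theorem for all *n* at once and from first principles. We read each value of the multi-step MIR function as the cost of a vector of digits. The conditions on the parameters then say that carrying, which preserves the cost of a vector, never decreases the number it represents. This proves the multi-step MIR inequality. The upper bounds enter through a single integer $z$. If $z\ge 1$, the mingling inequality holds by inspection of signs. If $z\le 0$, it can be absorbed into the leading digit.

Several ingredients come from earlier work. The inequality of Lemma 1 is due to Kianfar and Fathi [7], who derive it by repeated MIR. Passing from such an inequality to general coefficients by rounding follows [5, 7]. Exchanging small items for a large one is a familiar argument for knapsacks with divisible coefficients; see [10] for these sets and [6] for their relation to *n*-step MIR. The substitution that opens the proof of Theorem 1 and the intermediate inequality (7) are due to [2], and our case distinction is in the spirit of that paper. We need (7) only for $z\le0$, and we prove it. The tight points in Sect. 4 are those of [3]. What we add is the carrying proof, the short list argument for (7), and a uniform verification of the tight points.

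Section 2 recalls the definitions. Validity is proved in Sect. 3 and the facet theorem in Sect. 4. Section 5 contains some closing comments.

## 2 *n*-step mingling inequalities: a brief review

Let

$$
K_\ge:=\Big\{(x,s)\in\mathbb Z_+^N\times\mathbb R_+:\ \sum_{i\in I}a_ix_i+\sum_{j\in J}a_jx_j+s\ge b,\ \ x\le u\Big\}.
$$

Here $(I,J)$ partitions the finite set $N$, with $a_i>0$ on $I$ and $a_j<0$ on $J$. We assume $b\ge0$, and each entry of $u$ is a positive integer or $\infty$. Fix $I^+=\{1,\dots,n^+\}\subseteq I$ with $a_1\ge\dots\ge a_{n^+}$. Put $\alpha_0:=a_{n^+}$, or $\alpha_0:=\infty$ if $I^+=\emptyset$.

We describe the mingling data of [2, 3] by a list $\sigma_1\ge\sigma_2\ge\cdots$, which consists of $u_1$ copies of $a_1$, then $u_2$ copies of $a_2$, and so on through $I^+$. Its length is $U:=\sum_{i\in I^+}u_i$. If some of these bounds are infinite, the list never gets past the first such index. Let $A(m):=\sigma_1+\dots+\sigma_m$, with $A(0)=0$.

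For $j\in J$, let $m_j$ be the least $m$ with $a_j+A(m)\ge0$. Let $\bar J$ be the set of $j$ for which no such $m$ exists, and put $m_j:=U$ for $j\in\bar J$; in this case $U$ is finite. Define

$$
\delta_j:=\min\{b,\ a_j+A(m_j)\},
$$

so that $\delta_j<0$ exactly when $j\in\bar J$. The number $\bar u_{ij}$ of [3] counts the entries among $\sigma_1,\dots,\sigma_{m_j}$ that come from the index $i$. Hence $\sum_{i\in I^+}\bar u_{ij}=m_j$.

Next let $n\ge2$, write $r:=n-1$, and fix $\alpha_1,\dots,\alpha_r>0$. The *digits* and *remainders* of $t\in\mathbb R$ are given by $t^{(0)}:=t$ and

$$
d_k(t):=\lfloor t^{(k-1)}/\alpha_k\rfloor,\qquad t^{(k)}:=t^{(k-1)}-\alpha_kd_k(t)\qquad(k=1,\dots,r).
$$

Only the first digit can be negative, and

$$
t=\sum_{k=1}^p\alpha_kd_k(t)+t^{(p)},\qquad 0\le t^{(p)}<\alpha_p\qquad(p=1,\dots,r).\tag{1}
$$

Put

$$
q_k:=\lceil b^{(k-1)}/\alpha_k\rceil,\qquad w_r:=b^{(r)},\qquad w_{k-1}:=q_kw_k\qquad(k=1,\dots,r).
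$$

The $r$-step MIR function, denoted $\mu^{n-1}_{\alpha,b}$ in [3], is

$$
\mu(t):=\begin{cases}
\displaystyle\sum_{k=1}^{p-1}w_kd_k(t)+w_p\big\lceil t^{(p-1)}/\alpha_p\big\rceil&\text{if $p\in\{1,\dots,r\}$ is least with }t^{(p)}\ge b^{(p)},\\[2ex]
\displaystyle\sum_{k=1}^{r}w_kd_k(t)+t^{(r)}&\text{if there is no such }p.
\end{cases}\tag{2}
$$

From (2) we read off that $\mu(0)=0$, that $\mu(b)=w_0$, and that $\mu(t)\ge0$ for $t\ge0$.

With the terms in $\bar u_{ij}$ collected, the *n-step mingling inequality* [3, (11)] is

$$
\mu(b)\Big[\sum_{i\in I^+}x_i-\sum_{j\in J}m_jx_j\Big]+\sum_{i\in I\setminus I^+}\mu(a_i)x_i+\sum_{j\in J}\mu(\delta_j)x_j+s\ \ge\ \mu(b).\tag{3}
$$

If $b^{(r)}=0$, then all $w_k$ vanish and the first case of (2) always applies. Thus $\mu\equiv0$, and (3) is the valid inequality $s\ge0$. *From now on we therefore assume $b^{(r)}>0$.* Then every remainder of $b$ is positive, so $d_k(b)=q_k-1\ge0$ and

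$$
b=\sum_{k=1}^p\alpha_k(q_k-1)+b^{(p)}\qquad(p=1,\dots,r).\tag{4}
$$

## 3 Validity of the *n*-step mingling inequalities

We first treat the easier situation in which no bounds are used, and then the general case.

### 3.1 Carrying

Let $Q$ be the set of points $(y;v)$ with $y\in\mathbb Z\times\mathbb Z_+^{r-1}$ and $v\in\mathbb R_+$. This set is closed under addition. Define

$$
\operatorname{size}(y;v):=\sum_{k=1}^r\alpha_ky_k+v,\qquad\operatorname{cost}(y;v):=\sum_{k=1}^rw_ky_k+v.
$$

In the two cases of (2), respectively, let $R(t)\in Q$ be the point

$$
\big(d_1(t),\dots,d_{p-1}(t),\lceil t^{(p-1)}/\alpha_p\rceil,0,\dots,0;\,0\big)\quad\text{or}\quad\big(d_1(t),\dots,d_r(t);\,t^{(r)}\big).
$$

By (1) and (2),

$$
\operatorname{size}R(t)\ge t,\qquad\operatorname{cost}R(t)=\mu(t).\tag{5}
$$

**Lemma 1** *Suppose that $q_k\alpha_k\le\alpha_{k-1}$ for $k=2,\dots,r$. Then every point of $Q$ of size at least $b$ has cost at least $w_0$.*

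*Proof* As long as $v\ge b^{(r)}$, subtract $b^{(r)}$ from $v$ and add one to $y_r$. Then, for $k=r,\dots,2$ in turn, as long as $y_k\ge q_k$, subtract $q_k$ from $y_k$ and add one to $y_{k-1}$. These carries keep the point in $Q$. They preserve its cost, because $w_r=b^{(r)}$ and $w_{k-1}=q_kw_k$. They do not decrease its size, because $\alpha_r>b^{(r)}$ and $\alpha_{k-1}\ge q_k\alpha_k$.

At the end, $v<b^{(r)}$ and $y_k\le q_k-1$ for $k\ge2$. The size is still at least $b$, so (4) with $p=r$ forces $y_1\ge q_1$. Hence the cost is at least $q_1w_1=w_0$. □

For $(x,s)\in K_\ge$, applying Lemma 1 to the point $(0;s)+\sum_{i\in N}x_iR(a_i)$ gives the $r$-step MIR inequality $\sum_{i\in N}\mu(a_i)x_i+s\ge\mu(b)$. This is (3) for $I^+=\emptyset$.

### 3.2 Using the upper bounds

**Theorem 1** ([3, Theorem 1]) *Let $n\ge2$ and $b\ge0$. If $\alpha_k\lceil b^{(k-1)}/\alpha_k\rceil\le\alpha_{k-1}$ for $k=1,\dots,n-1$, then (3) holds at every point of $K_\ge$.*

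*Proof* For $j\in J$, put $(m'_j,\delta'_j):=(m_j-1,0)$ if $\delta_j=b$, and $(m'_j,\delta'_j):=(m_j,\delta_j)$ otherwise. This substitution does not change the coefficient $\mu(\delta_j)-\mu(b)m_j$ of $x_j$, so we may read (3) with the primed data. Moreover,

$$
a_j+A(m'_j)\le\delta'_j,\tag{6}
$$

by the minimality of $m_j$ if $\delta_j=b$, and with equality otherwise. Fix $(x,s)\in K_\ge$ and let

$$
X:=\sum_{i\in I^+}x_i\le U,\qquad z:=X-\sum_{j\in J}m'_jx_j .
$$

*Case $z\ge1$.* For $j\in\bar J$ we have $m'_j=U\ge X$, which forces $x_j=0$. For all other $j$ we have $\delta'_j\ge0$. So the first term of (3) is at least $\mu(b)$, and the remaining terms are nonnegative.

*Case $z\le0$.* Form one sequence by writing down, for each $j\in J$ in turn, $x_j$ copies of the segment $\sigma_1,\dots,\sigma_{m'_j}$. This sequence has $X+|z|$ entries. Its $l$-th entry is some $\sigma_h$ with $h\le l$, so its first $X$ entries sum to at least $A(X)$. Each of the other $|z|$ entries is at least $\alpha_0\ge q_1\alpha_1$. Also $A(X)\ge\sum_{i\in I^+}a_ix_i$, since $x\le u$ and the list is sorted. Therefore

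$$
\sum_{j\in J}A(m'_j)x_j\ \ge\ \sum_{i\in I^+}a_ix_i-q_1\alpha_1z .
$$

Adding this to the knapsack constraint and using (6), we get

$$
q_1\alpha_1z+\sum_{i\in I\setminus I^+}a_ix_i+\sum_{j\in J}\delta'_jx_j+s\ \ge\ b.\tag{7}
$$

By (5) and (7), the point

$$
(q_1z,0,\dots,0;\,s)+\sum_{i\in I\setminus I^+}x_iR(a_i)+\sum_{j\in J}x_jR(\delta'_j)\ \in\ Q
$$

has size at least $b$. Its cost is the left-hand side of (3), because $q_1w_1=w_0=\mu(b)$. Lemma 1 now gives (3). □

*Remark 1* The same two cases prove the mingling inequality of [2] when $0\le b\le\alpha_0$. Replace $\mu$ by the identity and $q_1\alpha_1$ by $b$, and stop at (7).

## 4 Facets of the mixed-integer knapsack set

Adding digit vectors gave validity. Subtracting them gives tight points. Since $w_k(q_k-1)=w_{k-1}-w_k$, identity (4) has the counterpart

$$
w_0=\sum_{k=1}^pw_k(q_k-1)+w_p\qquad(p=1,\dots,r).\tag{8}
$$

**Lemma 2** *For every $t<q_1\alpha_1$ there is a nonnegative point $(y;v)\in Q$ of size at least $b-t$ and cost $w_0-\mu(t)$, with $y_1\le q_1-\lceil t/\alpha_1\rceil$ and $y_k<q_k$ for $k\ge2$.*

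*Proof* Take $p$ as in the first case of (2), or $p:=r$ in the second case, and let $v:=\max\{0,\,b^{(p)}-t^{(p)}\}$. In the first case $v=0$ and $t^{(p)}>0$. In the second case $t^{(r)}=w_r-v$. So in both cases

$$
\mu(t)=\sum_{k=1}^pw_kd_k(t)+w_p-v.\tag{9}
$$

Put $y_k:=q_k-1-d_k(t)$ for $k\le p$ and $y_k:=0$ for $k>p$. Subtracting (9) from (8) gives the stated cost. Subtracting (1) from (4) shows that the size is at least $b-t$.

The bounds $0\le y_1\le q_1-\lceil t/\alpha_1\rceil$ follow from $t<q_1\alpha_1$ and $\lceil t/\alpha_1\rceil\le d_1(t)+1$. For $2\le k\le p$ we have $0\le t^{(k-1)}<b^{(k-1)}$. Hence $0\le d_k(t)\le q_k-1$, and so $0\le y_k<q_k$. □

Let $\delta^*:=\min\{\delta_j:j\in\bar J\}$, read as $0$ if $\bar J=\emptyset$. This convention is implicit in [3], whose proof uses a point with $x_{i_1}=q_1$.

**Theorem 2** ([3, Theorem 2]) *Let $n=r+1\ge2$ and $b\ge0$. Inequality (3) defines a facet of $\operatorname{conv}(K_\ge)$ provided that*

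(i) *$b^{(r)}>0$, and $\alpha_k=a_{i_k}$ with $i_k\in I\setminus I^+$ for $k=1,\dots,r$;*

(ii) *$I^+=\{i\in I:a_i\ge q_1\alpha_1\}$, and $q_k\alpha_k\le\alpha_{k-1}$ for $k=2,\dots,r$;*

(iii) *$u_{i_1}\ge q_1-\lceil\delta^*/\alpha_1\rceil$, and $u_{i_k}\ge q_k$ for $k=2,\dots,r$.*

*Proof* By (ii), Theorem 1 applies and $\alpha_1\ge\dots\ge\alpha_r$. If $\alpha_k=\alpha_{k-1}$ for some $k\ge2$, then $q_k=1$, and $d_k(t)=0$ and $t^{(k)}=t^{(k-1)}$ for all $t$. Deleting $\alpha_k$ then preserves $\mu$ and (i)–(iii). So we may assume that $\alpha_1>\dots>\alpha_r$, and in particular that the $i_k$ are distinct.

We claim that $\mu(\alpha_k)=w_k$. The only nonzero digit of $\alpha_k$ is $d_k(\alpha_k)=1$. Its remainders equal $\alpha_k$ before step $k$ and $0$ from step $k$ on. This proves the claim in the second case of (2). In the first case, $p<k$ and $\mu(\alpha_k)=w_p$. For $p<l\le k$ we then have $b^{(l-1)}\le b^{(p)}\le\alpha_k\le\alpha_l$, so $q_l=1$. Hence $w_p=w_k$, as claimed.

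Identify $(x_{i_1},\dots,x_{i_r};s)$ with $(y;v)$. By the claim, these variables contribute $\operatorname{size}(y;v)$ to the knapsack constraint and $\operatorname{cost}(y;v)$ to (3). We now give, for each variable, a point of $K_\ge$ at which (3) is tight. Unspecified coordinates are zero.

(a) For $x_i$ with $i\in I^+$, take $x_i=1$. This point is tight, and it is feasible because $a_i\ge q_1\alpha_1>b$.

(b) For $x_{i_p}$, take $(y;v)=(q_1-1,\dots,q_{p-1}-1,q_p,0,\dots,0;0)$. For $s$, take $(y;v)=(q_1-1,\dots,q_r-1;b^{(r)})$. These points have size at least $b$ by (4) and cost $w_0$ by (8). They respect the bounds by (iii), since $\delta^*\le0$.

(c) For any other variable $x_\ell$, start with $x_\ell=1$. If $\ell\in I$, put $t:=a_\ell$. If $\ell\in J$, put $t:=\delta_\ell$ and also set $x_i=\bar u_{i\ell}\le u_i$ for $i\in I^+$. The bracket in (3) vanishes, so these coordinates contribute exactly $\mu(t)$ to (3). They contribute at least $t$ to the knapsack constraint. Since $\delta^*\le t<q_1\alpha_1$, Lemma 2 supplies $(y;v)$ that completes a tight point, and this point is feasible by (iii).

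Order the variables and their points as in (a), (b), (c). The $|N|+1$ points form the rows of a lower triangular matrix, and each diagonal entry is $1$, some $q_p$, or $b^{(r)}$. They are therefore linearly independent. Increasing $s$ at any of them gives a feasible point that is not tight, so (3) defines a facet. □

*Example 1* We illustrate the digit vectors on the instance of [3, Example 1],

$$
37x_1+33x_2+31x_3+15x_4+13x_5+6x_6-63x_7-82x_8-107x_9+s\ge25,
$$

with $I^+=\{1,2,3\}$ and $u_1=u_2=u_3=1$. The list is $37,33,31$, so $(m_7,m_8,m_9)=(2,3,3)$ and $(\delta_7,\delta_8,\delta_9)=(7,19,-6)$. For $(\alpha_1,\alpha_2)=(15,6)$ we have $q_1=q_2=2$ and $(w_0,w_1,w_2)=(16,8,4)$.

| $t$ | $15$ | $13$ | $6$ | $7$ | $19$ | $-6$ |
|---|---|---|---|---|---|---|
| $R(t)$ | $(1,0;0)$ | $(1,0;0)$ | $(0,1;0)$ | $(0,1;1)$ | $(1,1;0)$ | $(-1,1;3)$ |
| $\mu(t)$ | $8$ | $8$ | $4$ | $5$ | $12$ | $-1$ |

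Thus (3) becomes

$$
16(x_1+x_2+x_3)+8x_4+8x_5+4x_6-27x_7-36x_8-49x_9+s\ge16.
$$

This agrees with [3, (19)], and by Theorem 2 it defines a facet when $u_4,u_6\ge2$. □

## 5 Concluding remarks

Each condition of Theorem 1 is used once in the proof. The conditions for $k\ge2$ allow a carry from digit $k$ to digit $k-1$. The condition for $k=1$ allows a nonpositive mingled term to be absorbed into the leading digit. The symmetric, cover and pack inequalities of [3, Sects. 5 and 6] are deduced there from Theorems 1 and 2 by symmetry and by complementing variables, and those deductions apply unchanged. It would be interesting to know whether carrying also shortens the proofs for the multi-row inequalities of [4, 11].

## References

1. Atamtürk, A.: On the facets of the mixed-integer knapsack polyhedron. *Math. Program.* **98**, 145–175 (2003)
2. Atamtürk, A., Günlük, O.: Mingling: mixed-integer rounding with bounds. *Math. Program.* **123**, 315–338 (2010)
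3. Atamtürk, A., Kianfar, K.: *n*-step mingling inequalities: new facets for the mixed-integer knapsack set. *Math. Program.* **132**, 79–98 (2012)
4. Bansal, M., Kianfar, K.: Facets for continuous multi-mixing set with general coefficients and bounded integer variables. *Discrete Optim.* **26**, 1–25 (2017)
5. Dash, S., Günlük, O.: Valid inequalities based on simple mixed-integer sets. *Math. Program.* **105**, 29–53 (2006)
6. Kianfar, K.: On *n*-step MIR and partition inequalities for integer knapsack and single-node capacitated flow sets. *Discrete Appl. Math.* **160**, 1567–1582 (2012)
7. Kianfar, K., Fathi, Y.: Generalized mixed integer rounding inequalities: facets for infinite group polyhedra. *Math. Program.* **120**, 313–346 (2009)
8. Li, K., Wang, Y.-R., Chen, W.-K., Dai, Y.-H.: On strong valid inequalities for a class of mixed-integer nonlinear sets with box constraints. arXiv:2601.18358 (2026)
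9. Nemhauser, G.L., Wolsey, L.A.: A recursive procedure to generate all cuts for 0–1 mixed integer programs. *Math. Program.* **46**, 379–390 (1990)
10. Pochet, Y., Wolsey, L.A.: Integer knapsack and flow covers with divisible coefficients: polyhedra, optimization and separation. *Discrete Appl. Math.* **59**, 57–74 (1995)
11. Sanjeevi, S., Kianfar, K.: Mixed *n*-step MIR inequalities: facets for the *n*-mixing set. *Discrete Optim.* **9**, 216–235 (2012)
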